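# BEST-CASE ERROR EXPONENTS OF LINKAGE-BASED CLUSTERING UNDER THE KOLMOGOROV-SMIRNOV DISTANCE: WHEN HETEROGENEITY HELPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies the largest error exponent that a linkage-based clustering algorithm can have on any instance. Independent sequences of i.i.d. samples from continuous distributions form clusters of size $m$, and are merged under the Kolmogorov-Smirnov distance up to a fixed threshold $t$. A lower bound on the error probability is derived for every instance. It gives the exact best-case exponents of single, complete and unweighted average linkage. These are attained by *homogeneous* instances, in which the members of each cluster share one distribution. Homogeneous instances are not the easiest for the Lance-Williams rules with $\alpha_1=\alpha_2=1/2$, $\beta=0$ and $|\gamma|<1/2$, which include weighted average linkage. As $t\to0$ and then $m\to\infty$, the best homogeneous exponent is asymptotic to $(3/2-\gamma)t^2$, whereas the best exponent over all instances is asymptotic to $2t^2$. For weighted average linkage and small $t$, a strict gap appears already at $m=5$.

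***Index Terms*—** Kolmogorov-Smirnov distance, hierarchical clustering, error exponent, lower bound, Lance-Williams update.

## 1. INTRODUCTION

Sequence clustering groups data sequences according to the unknown distributions that generate them. Hierarchical agglomerative clustering (HAC) does this by merging the closest pair of groups until all distances exceed a threshold $t$. Common choices of the distance between groups are single linkage (SLINK), complete linkage (CLINK), and unweighted and weighted average linkage (UPGMA and WPGMA).

Wang, Liu and Chen [1] proved that these algorithms are exponentially consistent under the Kolmogorov-Smirnov (KS) distance, following a similar result for k-medoids [2]. If the clusters have diameter at most $d_L<t$ and separation $d_H>t$, their guaranteed exponent is
$$\tfrac12\min\{(t-d_L)^2,(d_H-t)^2\}.\tag{1}$$
Singh, Rajagopalan and Bhashyam [3] later replaced $d_L$ by a connectivity parameter for SLINK. Related guarantees for other data models appear in [4, 5]. All of these are upper bounds on the error probability.

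The guarantee (1) is best at $d_L=0$, which suggests that homogeneous clusters are the easiest. However, one experiment in [1] showed a larger error probability for homogeneous clusters than for heterogeneous ones. The authors suggested the resolution $1/n$ of the empirical KS distance as a cause. The closest known effect is the bias of the two-sample KS test for *unequal* sample sizes [6, 7]. It does not apply here, since all sequences have the same length $n$.

We ask how large the exponent can be on the most favorable instance, and whether that instance is homogeneous. Table 1 gives the answer for small thresholds and large clusters. The rules $\mathsf L_\gamma$, defined in Section 3, interpolate between SLINK and CLINK, and $\mathsf L_0$ is WPGMA. In its first and last rows, the two columns agree exactly for every $m\ge2$ and $t\in(0,1)$. In the middle row, heterogeneity reduces the error probability by a factor exponential in $n$.

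**Table 1:** Best exponent divided by $t^2$, as $t\to0$ and then $m\to\infty$. The guarantee (1) gives at most $1/2$.

| Rule | Homogeneous instances | All instances |
|---|---|---|
| SLINK, UPGMA | $2$ | $2$ |
| $\mathsf L_\gamma$, $-1/2<\gamma<1/2$ | $3/2-\gamma$ | $2$ |
| CLINK | $1$ | $1$ |

The gain comes from the order of merging. In a homogeneous cluster the noise chooses the merge tree, and it can choose one that gives large weight to a few noisy sequences. Differences placed in the tails of the distributions are very costly for the noise to alter, and they can rule out such trees.

Section 2 describes the model and Section 3 the algorithms. Section 4 establishes Table 1. Section 5 gives two further examples: one with five sequences per cluster, and one at the resolution $1/n$.

## 2. SYSTEM MODEL AND PRELIMINARIES

### 2.1. Preliminaries of KS distance

The sequences $\mathbf x_1,\dots,\mathbf x_M$ are independent. Each $\mathbf x_i$ consists of $n$ i.i.d. samples from a continuous c.d.f. $F_i$ and has empirical c.d.f. $\hat F_i$. Write
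$$d_{KS}(F,G)=\sup_a|F(a)-G(a)|,\qquad d_{ij}=d_{KS}(\hat F_i,\hat F_j).$$
Let $D(x\|u)$ be the binary Kullback-Leibler divergence. We measure the noise in $\mathbf x_i$ by the statistic of Berk and Jones [8],
$$c_i=\sup_a D\big(\hat F_i(a)\,\|\,F_i(a)\big).$$
Pinsker's inequality gives $d_{KS}(\hat F_i,F_i)\le\sqrt{c_i/2}$. Moreover, for fixed $M$ and $x>0$,
$$P\Big(\sum_i c_i\ge x\Big)\le e^{-nx+o(n)}.\tag{2}$$

To see (2), let $u_j<j/n$ solve $D(j/n\|u_j)=x$ for $1\le j\le n$. Suppose that $\hat F_i(a)=j/n>F_i(a)$ with divergence above $x$. Then at least $j$ samples lie below the $u_j$-quantile, which has probability at most $e^{-nx}$ by the Chernoff bound. Downward deviations are symmetric, so $P(c_i>x)\le2ne^{-nx}$. Thus the independent variables $nc_i-\log 2n$ are stochastically dominated by standard exponentials, and (2) follows.

### 2.2. Clustering Problem

Fix $K\ge2$, $m\ge2$ and $t\in(0,1)$, and let $M=Km$. An *instance* consists of $F_1,\dots,F_M$ and a partition of the indices into $K$ true clusters of size $m$, with $d_L<t<d_H$. Here $d_L$ is the largest KS distance between distributions in the same true cluster, and $d_H$ is the smallest between different true clusters. The instance is *homogeneous* if $d_L=0$.

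Let $P_e$ be the probability that the output differs from the true partition, and set
$$B=\liminf_{n\to\infty}-\frac1n\log P_e.$$
For a given algorithm, $B_{\rm all}$ is the supremum of $B$ over all instances, and $B_{\rm hom}$ is the supremum over homogeneous instances. Every upper bound on $B$ below also holds for the limit superior.

### 2.3. Additional Notations

Put $r_i=t^{-1}\sqrt{c_i/2}$, so that $\sum_ic_i=2t^2\|r\|^2$ in the Euclidean norm. The restriction of $r$ to a set $S$ is $r_S$. Define
$$J_m(t)=\min\{D(x\|u)+(m-1)D(y\|u):\ x,y,u\in[0,1],\ x-y\ge t\}.\tag{3}$$
This is the classical large-deviation rate of the two-sample KS statistic with sample sizes $n$ and $(m-1)n$ [9]. It is finite and convex in $t$, hence continuous on $(0,1)$. The minimizing $u$ is $(x+(m-1)y)/m$, which lies in $(y,x)$. Pinsker's inequality and a Taylor expansion at $u=1/2$ give
$$J_m(t)=\big(2-2/m+o(1)\big)t^2\qquad(t\to0).\tag{4}$$

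## 3. HAC ALGORITHMS WITH LANCE-WILLIAMS UPDATE

A *run* starts from singleton groups with distances $d_{ij}$. It merges a closest pair of groups as long as their distance is at most $t$. All results hold for arbitrary tie-breaking. Distances are updated by the Lance-Williams formula [10] with $\beta=0$,
$$d(S_1\cup S_2,T)=\alpha_1d(S_1,T)+\alpha_2d(S_2,T)+\gamma|d(S_1,T)-d(S_2,T)|.\tag{5}$$
As in [1], a *linkage rule* has $\alpha_1+\alpha_2=1$ and $|\gamma|\le\min\{\alpha_1,\alpha_2\}$. Its coefficients may depend on the group sizes. By induction,
$$\min_{i\in S,j\in T}d_{ij}\le d(S,T)\le\max_{i\in S,j\in T}d_{ij}.\tag{6}$$

For UPGMA, $d(S,T)$ is the average of these $d_{ij}$. The rule $\mathsf L_\gamma$ has $\alpha_1=\alpha_2=1/2$ and constant $\gamma$, so it combines two distances by
$$\phi(x,y)=\lambda\max\{x,y\}+(1-\lambda)\min\{x,y\},\qquad\lambda=\tfrac12+\gamma.$$
SLINK, WPGMA and CLINK correspond to $\gamma=-1/2$, $0$ and $1/2$.

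Two observations reduce the analysis to one true cluster $A$.

* If the output is correct, the merges inside $A$ form a run on $A$ alone that ends with one group. So an error occurs whenever no such run exists.
* If all distances between true clusters exceed $t$, then (6) prevents merges between them. An error then requires that a run on some true cluster ends with several groups. This always applies when the true clusters are supported on disjoint intervals.

For $\mathsf L_\gamma$ and a vector $f$, define $R_f$ along the merge tree by $R_f(\{i\})=f_i$ and $R_f(S_1\cup S_2)=\phi(R_f(S_1),R_f(S_2))$.

**Proposition 1.** *Let $S,T$ be groups present at the same time in a run of $\mathsf L_\gamma$. If $d_{ij}\le h+f_i+g_j$ for all $i\in S$ and $j\in T$, then $d(S,T)\le h+R_f(S)+R_g(T)$.*

*Proof.* Split whichever group was formed last and use induction. The function $\phi$ is nondecreasing in each argument and satisfies $\phi(x+c,y+c)=\phi(x,y)+c$. □

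## 4. LINKAGE-BASED ALGORITHMS

### 4.1. General Case

**Theorem 4.1.** *For every linkage rule and every instance, $P_e\ge e^{-nJ_m(t)-o(n)}$. For CLINK, $P_e\ge e^{-nJ_2(t)-o(n)}$.*

*Proof.* Let $(x,y,u)$ attain $J_m(t')$ for some $t'\in(t,1)$, and fix a true cluster $A$. By continuity there is a point $a$ with $\max_{i\in A}F_i(a)=u$. Say the maximum is attained at $i=1$. Consider the event
$$\hat F_1(a)\ge x,\qquad \hat F_j(a)\le y\quad\text{for all }j\in A\setminus\{1\}.$$
Since $F_j(a)\le u$, independence and the binomial large-deviation estimate show that its probability is at least $e^{-nJ_m(t')-o(n)}$.

On this event $d_{1j}>t$ for all other $j\in A$. By (6), index 1 remains a singleton in every run on $A$. Letting $t'\downarrow t$ proves the first claim. CLINK errs as soon as one pair in $A$ has distance above $t$, so the same argument applied to two members of $A$ proves the second. □

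### 4.2. Exact Exponents for SLINK, CLINK and UPGMA

**Theorem 4.2.** *Let $m\ge2$ and $0<t<1$. For SLINK and UPGMA, $B_{\rm all}=B_{\rm hom}=J_m(t)$. For CLINK, $B_{\rm all}=B_{\rm hom}=J_2(t)$.*

*Proof.* Theorem 4.1 gives the upper bounds. For the lower bounds, take a homogeneous instance whose true clusters lie on disjoint intervals.

For $i,j$ in the same true cluster, evaluate $\hat F_i$, $\hat F_j$ and the common c.d.f. at a point where $d_{ij}$ is attained. Replace all three values by their complements if necessary. This gives a triple with
$$x_{ij}-y_{ij}=d_{ij},\qquad D(x_{ij}\|u_{ij})\le c_i,\qquad D(y_{ij}\|u_{ij})\le c_j.$$
An error of CLINK requires such a pair with $d_{ij}>t$, and hence $c_i+c_j\ge J_2(t)$.

An error of SLINK or UPGMA gives a partition $S\cup T$ of a true cluster whose average cross distance exceeds $t$. Let $\bar c_S$ and $\bar c_T$ be the averages of $c_i$ on the two parts, named so that $\bar c_S\ge\bar c_T$. Average the triples over $S\times T$. By joint convexity of $D$, the resulting triple satisfies $x-y>t$, $D(x\|u)\le\bar c_S$ and $D(y\|u)\le\bar c_T$. Therefore
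$$\sum_ic_i\ge|S|\bar c_S+|T|\bar c_T\ge\bar c_S+(m-1)\bar c_T\ge J_m(t).$$
In each case (2) completes the proof. □

### 4.3. Homogeneous Instances for the Intermediate Rules

For the rest of this section let $|\gamma|<1/2$, so that $0<\lambda<1$.

**Proposition 2.** *Let $z_1,\dots,z_m\in(-1/2,1/2)$. Suppose that the run on the distances $|z_i-z_j|$ has a unique closest pair at each merge and ends with several groups. Then*
$$B_{\rm hom}\le\sum_i\frac{2z_i^2}{1-4z_i^2}.$$

*Proof.* Let $p$ be the common distribution of a true cluster. Let $q_i$ have density $1+2z_i$ with respect to $p$ below a median, and $1-2z_i$ above it. The KS distance between $q_i$ and $q_j$ is $|z_i-z_j|$.

All sufficiently close distance matrices also lead to several groups. By the Glivenko-Cantelli theorem, this event has probability tending to one under the laws $q_i$. By the law of large numbers, the log-likelihood ratio to $p$, divided by $n$, converges under these laws to $I=\sum_iD(\frac12+z_i\|\frac12)$. Changing measure gives $P_e\ge e^{-nI-o(n)}$. Finally,
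$$D(\tfrac12+z\|\tfrac12)=\sum_{l\ge1}\frac{(2z)^{2l}}{2l(2l-1)}\le\frac{2z^2}{1-4z^2}.\qquad\square$$

**Proposition 3.** *Let $\nu=\lambda/(2-\lambda)$ and $\nu_m=\nu\,(1-(1-\lambda)^{2m-2})$. For $\mathsf L_\gamma$ and $t<1/2$,*
$$\frac{2t^2}{(\sqrt{1+\nu}+m^{-1/2})^2}\le B_{\rm hom}\le\frac{2t^2}{(1+\nu_m)(1-4t^2)}.\tag{7}$$

*Proof. Upper bound.* Place point $0$ at $-1$, and point $j$ at $w_j=\lambda(1-\lambda)^{j-1}$ for $1\le j<m$. Then $\sum_jw_j^2=\nu_m$, and the gaps $g_j=w_j-w_{j+1}$ satisfy $g_{j+1}=(1-\lambda)g_j$. Write $G_j=\{j,\dots,m-1\}$. We claim that, ignoring the threshold, the run forms $G_{m-2},G_{m-3},\dots,G_1$ in this order.

Suppose that $G_{j+1}$ has been formed, and put $h_j=d(\{j\},G_{j+1})$. The update gives $h_{m-2}=g_{m-2}$ and
$$h_j=\phi(g_j,g_j+h_{j+1})=g_j+\lambda h_{j+1}.$$
By downward induction $h_j\le(1+\lambda)g_j$. For $j\ge2$, this gives $h_j\le(1-\lambda^2)g_{j-1}<g_{j-1}$, so $h_j$ is smaller than every distance among the points $1,\dots,j$. The points $1,\dots,j-1$ are farther from $G_{j+1}$ than $j$ is. Also $h_j<1$, whereas point $0$ is at distance more than 1 from every other group. This proves the claim.

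The last distance is
$$d(\{0\},G_1)=1+\sum_{j\le m-2}w_j^2+(1-\lambda)^{m-2}w_{m-1}\ge1+\nu_m.$$
Scale the points by $\kappa\in(t/(1+\nu_m),t)$ and apply Proposition 2. Then let $\kappa\downarrow t/(1+\nu_m)$.

*Lower bound.* We first show that if $f\ge0$ vanishes somewhere in a group $S$, then $R_f(S)\le\sqrt\nu\,\|f_S\|$. This is clear for singletons. Let $S=S_1\cup S_2$ with a zero in $S_1$. If $R_f(S_1)\ge R_f(S_2)$, then $R_f(S)\le R_f(S_1)$ and induction applies. Otherwise,
$$R_f(S)\le\lambda\|f_{S_2}\|+(1-\lambda)\sqrt\nu\,\|f_{S_1}\|\le\sqrt\nu\,\|f_S\|,$$
by the Cauchy-Schwarz inequality and the identity $\lambda^2+(1-\lambda)^2\nu=\nu$.

Now take a homogeneous instance on disjoint intervals, and suppose that a true cluster $A$ ends in several groups. Let $S$ be the group containing a minimizer $i_0$ of $r$ on $A$, and let $T\subset A$ be another group. On $A$ we have $d_{ij}\le t(r_i+r_j)$. Proposition 1 and the preceding bound with $f=r-r_{i_0}$ give
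$$1<R_r(S)+R_r(T)\le r_{i_0}+\sqrt\nu\,\|r_S\|+\|r_T\|\le\big(m^{-1/2}+\sqrt{1+\nu}\big)\|r\|.$$
Apply (2). □

### 4.4. Heterogeneous Instances for the Intermediate Rules

The next proposition places Fréchet's embedding of a finite metric space [11] in the lower tail of the uniform distribution. Noise of cost $O(t^2)$ moves a c.d.f. by only $O(t^{3/2})$ there.

**Proposition 4.** *Let $\rho$ be a metric on $\{1,\dots,M\}$ with values at most 2, and let $t\le1/(4M)$. There are continuous c.d.f.s with $d_{KS}(F_i,F_j)=t\rho_{ij}$ such that, whenever $\|r\|\le1$,*
$$\rho_{ij}-\eta\le d_{ij}/t\le\max\{\rho_{ij}+\eta,\ r_i+r_j\},\qquad\eta=8\sqrt{2Mt}+4t.\tag{8}$$

*Proof.* Let $\psi_l$ be the symmetric tent function of height 1 on $[4(l-1)t,4lt]$. For $a\in[0,1]$, set
$$F_i(a)=a+t\sum_{l=1}^M\rho_{il}\psi_l(a).$$
The added term has slope at most 1 in absolute value, so $F_i$ is a c.d.f. Also $d_{KS}(F_i,F_j)=t\max_l|\rho_{il}-\rho_{jl}|=t\rho_{ij}$.

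For $a>4Mt$ all the $F_i$ agree, so $|\hat F_i(a)-\hat F_j(a)|\le t(r_i+r_j)$. For $a\le4Mt$ we have $F_i(a)\le4Mt$. The Hellinger bound $D(x\|u)\ge(\sqrt x-\sqrt u)^2$ and $c_i\le2t^2$ then give
$$|\hat F_i(a)-F_i(a)|\le\sqrt{c_i}\,\big(2\sqrt{4Mt}+\sqrt{c_i}\big)\le t\eta/2.$$
Combining the two ranges gives (8). □

**Theorem 4.3.** *Consider $\mathsf L_\gamma$ with $|\gamma|<1/2$, and let $0<\epsilon<1/4$. For every $m\ge m_0(\gamma,\epsilon)$ and every $t\le t_0(\gamma,\epsilon,M)$, there is an instance with $d_L=(1-\epsilon)t$, $d_H=(1+\epsilon)t$ and*
$$B\ge2(1-3\epsilon)^2t^2.$$
*Consequently, as $t\to0$ and then $m\to\infty$,*
$$B_{\rm all}/t^2\to2,\qquad B_{\rm hom}/t^2\to3/2-\gamma,\tag{9}$$
*where the inner limit may be taken as either the lower or the upper limit.*

*Proof. The instance.* Let $\mu=\max\{\lambda,1/2\}<1$ and $k=\lceil\epsilon^{-2}\rceil$. Choose a positive integer $N$ with $2k\mu^N\le\epsilon/(3kN)$, and put
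$$L=kN,\qquad\tau=\frac{\epsilon}{3L},\qquad H_\ell=1-2\epsilon+3\ell\tau,\qquad m_0=(k+1)^L.$$
Divide each true cluster into nested *blocks* of levels $0,\dots,L$. The level-0 blocks are singletons and the level-$L$ block is the whole cluster. Each block of level $\ell\ge1$ contains at least $k+1$ blocks of level $\ell-1$.

For distinct $i,j$ in one true cluster, set $\rho_{ij}=H_\ell$, where $\ell$ is the lowest level at which they share a block. Between true clusters set $\rho_{ij}=1+\epsilon$. This is an ultrametric. Apply Proposition 4 with $t$ so small that $\eta<\tau$.

By (2), it suffices to show that the output is correct whenever $\|r\|\le1-3\epsilon$. Assume this, and divide all distances by $t$. By (8), distances between true clusters exceed 1. We may therefore consider a run on one true cluster.

*Clean groups.* Call $i$ *noisy* if $r_i>\epsilon$. There are at most $k$ noisy indices. Let $f_i=2$ for noisy $i$ and $f_i=0$ otherwise. If $i$ is not noisy, then $r_i+r_j\le1-2\epsilon$ for every $j$. Hence (8) gives
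$$d_{ij}\le H_\ell+\tau+f_i\quad\text{whenever $i,j$ share a level-$\ell$ block}.\tag{10}$$

The *depth* of an index is the number of merges in which its group has taken part so far. A noisy index is *exposed* if its depth is less than $N$. A group is *clean* if it contains no exposed index. Since $\phi(x,y)\le\mu(x+y)$ for $x,y\ge0$, a clean group $S$ satisfies
$$R_f(S)\le\sum_{i\in S}\mu^{\mathrm{depth}(i)}f_i\le2k\mu^N\le\tau.$$
By (10) and Proposition 1, a clean group inside a level-$\ell$ block is within $H_\ell+2\tau$ of every other group inside that block.

*Stages.* For $1\le\ell\le L$, let $\sigma_\ell$ be the first time at which no two groups are within $H_\ell+2\tau$. Let $\sigma_0$ be the start. These times are nondecreasing, and the run reaches all of them because $H_L+2\tau<1$.

Indices in different level-$\ell$ blocks have distance at least $H_{\ell+1}-\eta>H_\ell+2\tau$. By (6), every group at time $\sigma_\ell$ therefore lies inside one level-$\ell$ block. Together with the property of clean groups, this gives:

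(∗) *At time $\sigma_\ell$, each level-$\ell$ block either is a single group or contains no clean group.*

*Progress.* Define
$$\Phi=\sum_{i\text{ noisy}}\max\{N-\mathrm{depth}(i),0\}.$$
This integer never increases and is initially at most $kN=L$. Suppose that $\Phi>0$ at time $\sigma_{\ell-1}$, and let $Q$ be a level-$\ell$ block containing an exposed index. There are two cases.

* If $Q$ is a single group at time $\sigma_\ell$, that index has gained depth since $\sigma_{\ell-1}$.
* Otherwise, choose an index $j$ in a level-$(\ell-1)$ block of $Q$ that has no noisy index. Such a block exists because there are at least $k+1$ of them. By (∗), the group of $j$ at time $\sigma_\ell$ contains an exposed index $i$. The indices $i$ and $j$ were in different groups at time $\sigma_{\ell-1}$, so $i$ has gained depth.

In both cases $\Phi$ decreases between $\sigma_{\ell-1}$ and $\sigma_\ell$. Thus $\Phi=0$ at time $\sigma_L$. All groups are then clean, and (∗) shows that the true cluster is a single group.

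The first limit in (9) follows from this construction, Theorem 4.1 and (4). The second follows from (7), since $2/(1+\nu)=2-\lambda=3/2-\gamma$. □

Retuning the threshold does not remove the gap. The upper bound in (7) increases with the threshold, and the constructed instance has $d_H=(1+\epsilon)t$. For small $\epsilon$, large $m$ and small $t$, it therefore beats every homogeneous instance with the same $d_H$ at every threshold below $d_H$.

## 5. EXAMPLES

### 5.1. Five Sequences per Cluster

Theorem 4.3 uses very large clusters. A strict gain for WPGMA already occurs at the cluster size used in the experiments of [1].

**Theorem 5.1.** *For WPGMA with $m=5$, $B_{\rm all}\ge\frac32t^2$ for all sufficiently small $t$, whereas $B_{\rm hom}\le(\frac{64}{43}+o(1))t^2$ as $t\to0$.*

*Proof.* On the points $(8,-4,-2,-1,-1)$, WPGMA merges at heights $0$, $1$, $5/2$ and $43/4$. The squares of the points sum to 86. Scale them by slightly more than $4t/43$. Proposition 2 gives the constant $2\cdot86\cdot(4/43)^2=64/43$.

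For the first claim, set $\rho_{ij}=0.67+0.005\,e_{ij}$ inside each true cluster, where
$$e_{12}=0,\quad e_{15}=e_{24}=1,\quad e_{34}=e_{35}=e_{45}=2,\quad e_{13}=e_{14}=e_{23}=e_{25}=5.$$
Set $\rho_{ij}=1.002$ between true clusters, and apply Proposition 4 with $\eta\le0.001$.

Any four of the five indices have a unique closest pair under $e$, namely $12$, $15$ or $24$. After that pair merges, the other two indices are at distance 2 from each other and at least 3 from the merged pair. Hence *every four indices merge as two pairs*. This remains true when each $\rho_{ij}$ is changed by at most $\eta$.

Assume $\|r\|^2\le3/4$ and divide all distances by $t$. Continue a run on a true cluster, ignoring the threshold, until two groups $S,T$ remain. If the threshold had stopped the run, all later distances would exceed 1. By (2), it therefore suffices to show that $d(S,T)\le1$.

We have $d(S,T)=\sum_{i\in S,j\in T}w_iw_jd_{ij}$ with $w_i=2^{-\mathrm{depth}(i)}$. Call a pair in $S\times T$ *active* if $r_i+r_j>0.7$. Let $\pi$ be the total weight $\sum w_iw_j$ of the active pairs, and let $\omega_i$ be the weight of those containing $i$. By (8),
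$$d(S,T)\le0.7(1-\pi)+\sum_i\omega_ir_i\le0.7(1-\pi)+\tfrac{\sqrt3}2\|\omega\|.\tag{11}$$
There are three possible tree shapes.

*Sizes 2 and 3.* All $\omega_i\le1/2$ and $\sum_i\omega_i=2\pi$, so $\|\omega\|^2\le\pi$. Maximizing over $\sqrt\pi$ bounds (11) by $0.7+0.75/2.8<1$.

*Sizes 1 and 4, with the four merged as two pairs.* Here $\|\omega\|^2=\pi^2+\pi/4\le(\pi+1/8)^2$. So (11) is at most $9\sqrt3/16<1$.

*Sizes 1 and 4, with weights $(\frac12,\frac14,\frac18,\frac18)$.* If $\pi\le1/2$, then $\|\omega\|\le\sqrt2\pi$ and (11) is below $0.97$. For $\pi=\frac58,\frac34,\frac78$, the quantity $64\|\omega\|^2$ is at most $42,56,70$ respectively. Then (11) is below $0.97,\ 0.99,\ 0.994$ respectively.

It remains to treat $\pi=1$ for this last shape. Let $r_{(0)}$ be the value of $r$ at the singleton, and let $r_{(1)}\ge\dots\ge r_{(4)}$ be the other four values. Those four indices did not merge as two pairs, so (8) forces $r_{(1)}+r_{(2)}>2/3$. Hence
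$$d(S,T)+\tfrac1{12}\le r_{(0)}+\tfrac58r_{(1)}+\tfrac38r_{(2)}+\tfrac18r_{(3)}+\tfrac18r_{(4)}\le\tfrac54\cdot\tfrac{\sqrt3}2<\tfrac{13}{12}.\qquad\square$$

### 5.2. Thresholds at the Resolution $1/n$

Theorem 4.2 rules out a gain in the best-case exponent for SLINK and UPGMA. At the scale suggested in [1], heterogeneity can help these rules too. The probabilities estimated below are exponentially small, so this is a comparison and not a guarantee of reliable clustering.

**Theorem 5.2.** *Fix $m\ge19$, and consider UPGMA or $\mathsf L_\gamma$ with $-1/2\le\gamma<1/2$. There are $b\in(1,2)$ and $c>0$ such that the following holds for all large $n$ with $t=b/n$. For some $m$ continuous distributions, depending on $n$ and of KS diameter below $t$, the run ends with one group with at least $e^{cn}$ times the probability for $m$ identical continuous distributions.*

*Proof.* Call two sequences *adjacent* if their distance is at most $1/n$. All $d_{ij}$ are multiples of $1/n$, so by (6) success requires a connected adjacency graph.

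Conversely, suppose that $\mathbf x_1$ is adjacent to all the other sequences. Then all distances are at most $2/n$. Each update gives weight at least $\xi=\min\{1/m,1/2-\gamma\}$ to the smaller of its two arguments. By induction, the group of $\mathbf x_1$ stays within $(2-\xi^m)/n$ of every other group. Thus the run succeeds for $b=2-\xi^m$.

*Adjacency probability.* Let $0=x_0<x_1<\dots<x_n<x_{n+1}=1$, with gaps $g_i=x_{i+1}-x_i$. Almost surely, a sorted uniform sample $y$ is adjacent to $x$ exactly when $x_{i-1}<y_i<x_{i+1}$ for all $i$. Call the probability of this event $q(x)$.

Let $V_i$ be the volume of admissible $(y_1,\dots,y_{i-1})$. Let $U_i$ be the volume of admissible $(y_1,\dots,y_i)$ with $y_i<x_i$. Then $V_1=1$, $U_1=g_0$, and
$$V_{i+1}=U_i+g_iV_i,\qquad U_{i+1}=g_iU_i+g_i^2V_i/2,$$
where the last recursion also defines $U_{n+1}$. With $v_i=U_i/V_i$ and $s_i=v_i+g_i$, this reads
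$$q(x)=n!\prod_{i=1}^ns_i,\qquad v_{i+1}=\frac{s_i^2-v_i^2}{2s_i}.$$
For $\theta=\sqrt2-1$, the inequality $(v_i-\theta s_i)^2\ge0$ gives $v_{i+1}+\theta v_i\le\theta(1+\theta)s_i$. Summing over $i$ gives $\sum_{i=2}^nv_i\le\theta\sum_{i=1}^ns_i$. Since $\sum_{i=1}^ns_i=1+\sum_{i=2}^nv_i$,
$$\sum_{i=1}^ns_i\le\Lambda:=1+1/\sqrt2.\tag{12}$$

*Identical distributions.* We may take them to be uniform. Sidorenko's inequality for trees [12] states that, for i.i.d. vertices and a symmetric adjacency relation, a fixed tree on $m$ vertices is present with probability at most that of a star. Here that probability is $E\,q^{m-1}$. There are $m^{m-2}$ spanning trees.

The map from $x$ to $(g_0,s_1,\dots,s_{n-1})$ is triangular with unit Jacobian, and $x$ has density $n!$. Use (12) to bound $s_n$, and evaluate the Dirichlet integral. The success probability is at most
$$m^{m-2}\,\frac{(n!)^m\Lambda^{nm-1}((m-1)!)^n}{(nm-1)!}=\Big(\frac{\Lambda^m(m-1)!}{m^m}\Big)^{n}e^{o(n)}.\tag{13}$$

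*Distinct distributions.* Keep $F_2,\dots,F_m$ uniform. Let $F_1$ spread mass $1/n$ uniformly on a short interval around each point $i/(n+1)$, $1\le i\le n$. For short enough intervals, the KS diameter is below $1/n$.

When all gaps equal $g=1/(n+1)$, the ratio $v_i/g$ starts at 1 and follows the increasing map $v\mapsto(v+\frac12)/(v+1)$. It stays above the fixed point $1/\sqrt2$, so $s_i\ge\Lambda g$. With probability $n!/n^n$, the sequence $\mathbf x_1$ has one sample in each short interval. By continuity of $q$, the intervals can be chosen so that the success probability is at least
$$\frac12\cdot\frac{n!}{n^n}\Big(\frac{n!\,\Lambda^n}{(n+1)^n}\Big)^{m-1}=\big(\Lambda^{m-1}e^{-m}\big)^ne^{o(n)}.\tag{14}$$
By Stirling's bound, the base in (14) divided by the base in (13) is at least $\Lambda^{-1}\sqrt{m/(2\pi)}\,e^{-1/(12m)}$. This exceeds $1.01$ for $m\ge19$. □

These examples are constructed ones, and we do not claim that they account for the particular simulation in [1]. The exact value of $B_{\rm all}$ for the intermediate rules at general fixed $m$ and $t$ remains open.
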